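# COMPLETE EFFICIENCY IN A VECTOR OPTIMIZATION PROBLEM FOR THE ORTHOTROPIC $p$-LAPLACIAN WITH A GENERIC SOURCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kogut, Manzo and Nechay proposed to minimize $\sum_i|\partial_i y|$, in the pointwise order, over the Neumann-controlled solutions of the orthotropic $p$-Laplace equation with a source $f$. We ask which admissible pairs fail to be efficient. Let $n\ge2$ be the dimension, $p\ge2$ and $q=p/(p-1)$. For a Baire generic $f\in L^r$, $q\le r\le n$, none fails, whatever the constraints. Moreover, the gradient of every admissible state is then a limit of gradients of weighted-sum minimizers. The same holds in every rearrangement-invariant space $X\subset L^q$ with dense test functions that is not contained in the Lorentz space $L^{n,1}$. This is sharp: each $f\in L^{n,1}$ admits inefficient pairs under suitable constraints. For $p>2$ and generic $f$ we also show that the moduli of the partial derivatives of finitely many solutions satisfy no closed pointwise relation, provided their gradients are pairwise distinct on a set of positive measure.

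*Key words and phrases:* vector optimization, complete efficiency, scalarization, orthotropic $p$-Laplacian, Baire category, Lorentz space.

*2020 Mathematics Subject Classification.* Primary 90C29, 49J20. Secondary 35J92, 46E30, 54E52.

## 1. INTRODUCTION

The purpose of this paper is to determine the efficient set of a vector optimization problem whose objective is a function, ordered pointwise. The problem is the model example of Kogut, Manzo and Nechay [17, Section 8]. A boundary flux controls a solution $y$ of
$$\sum_{i=1}^n\partial_i\left(|\partial_iy|^{p-2}\partial_iy\right)=f\quad\text{in }\Omega\subset\mathbb R^n,\qquad p\ge2,\ n\ge2,\tag{1.1}$$
and $\sum_i|\partial_iy|$ is minimized with respect to the positive cone of $L^p(\Omega)$. The source $f$ is a given element of $L^q(\Omega)$, where $q=p/(p-1)$. The results of [17] concern the existence of efficient solutions and their approximation by scalar problems. For elliptic control with finitely many objectives, see for instance Christof & Müller [8].

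These results leave open a basic question: *which admissible pairs does the minimization discard?* In the simplest case it discards almost everything. If $f=0$ and the zero state is admissible, then the objective attains the value $0$, so only the zero control is efficient. We show that arbitrarily small sources in $L^n(\Omega)$ reverse this picture. For a generic $f\in L^q(\Omega)$, and also for a generic $f\in L^n(\Omega)$, *every admissible pair is efficient*, for all constraints at once. The dividing line among rearrangement-invariant spaces is the Lorentz space $L^{n,1}$.

Problems in which all feasible points are efficient are called completely efficient. They have been studied in multiobjective linear programming (Benveniste [6], Benson [5]), but we know of no such result for a control problem with a pointwise ordered objective. We also prove that, for generic sources, minimizers of weighted sums approximate every admissible state gradient. Density theorems for weighted sums go back to Arrow, Barankin & Blackwell [3] and rely on convexity; see [10] for their present scope. Our state equation is nonlinear for $p>2$, and no convexity is assumed.

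The space $L^{n,1}$ is the known threshold for bounded or continuous gradients (Stein [20], Cianchi [9], Kuusi & Mingione [18]). Beyond this threshold, concentrated bumps of small norm can move the values of a Sobolev map a long way. This idea underlies the space-filling maps of Hajłasz & Tyson [16] and Wildrick & Zürcher [22], and we borrow it. Those constructions produce one irregular map. Here a single source has to act on all solutions of a degenerate nonlinear equation simultaneously. We show that a concentrated source moves all their gradients along a common vector field on $\mathbb R^n$. For $p>2$ these fields can steer finitely many distinct gradients independently. This step uses orbits in the sense of Sussmann [21], as in the control of ensembles of points [1].

The paper is arranged as follows. Section 2 states the problem, and Section 3 collects compactness and perturbation lemmas. Section 4 lists the assumptions on the space of sources and shows that generically no solution is degenerate on a set of positive measure. Section 5 describes the action of a generic source on gradients. Section 6 deduces that gradients of distinct solutions cannot be compared. The main result is Theorem 7.1. Section 8 proves its sharpness and ends with some remarks.

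## 2. PROBLEM SETTING AND NOTATION

Throughout, $n\ge2$, $p\ge2$, $q=p/(p-1)$, and $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain. Put
$$a(\eta)=\left(|\eta_i|^{p-2}\eta_i\right)_{i=1}^n.$$
A *solution in* an open set $\omega\subset\Omega$ is a function $y\in W^{1,p}(\omega)$ with $\operatorname{div}a(\nabla y)=f$ in the sense of distributions.

The *constraint data* are a nonempty subdomain $\mathcal D\subset\Omega$, functions $v^*\in L^q(\partial\Omega)$ and $y_d\in W^{1,p}_0(\Omega)$, and numbers $\alpha,\beta>0$. The set $\Xi$ of admissible pairs consists of all $(u,y)\in L^q(\partial\Omega)\times W^{1,p}(\Omega)$ such that
$$\int_\Omega a(\nabla y)\cdot\nabla\varphi\,dx+\int_\Omega f\varphi\,dx=\int_{\partial\Omega}u\varphi\,d\mathcal H^{n-1}\quad\forall\,\varphi\in W^{1,p}(\Omega),\tag{2.1}$$
$$\|u-v^*\|_{L^q(\partial\Omega)}\le\alpha,\qquad|y-y_d|\le\beta\ \text{ a.e. in }\mathcal D.\tag{2.2}$$
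Note that $\nabla y$ determines $u$. Let $\Lambda$ be the cone of nonnegative functions in $L^p(\Omega)$, and let $\Lambda^\sharp$ be the set of a.e. positive functions in $L^q(\Omega)$. The problem $\langle\Xi,I,\Lambda\rangle$ is to minimize
$$I(u,y)=\sum_{i=1}^n|\partial_iy|\in L^p(\Omega)$$
over $\Xi$ with respect to $\Lambda$.

**Definition 2.1.** *A pair $(u,y)\in\Xi$ is efficient if $I(u,y)$ is a $\Lambda$-minimal element of $I(\Xi)$. Following [17], it is $\Lambda_w$-efficient if $I(u,y)$ is $\Lambda$-minimal in the weak closure of $I(\Xi)$. The corresponding sets are denoted by $\mathrm{Eff}(\Xi;I;\Lambda)$ and $\mathrm{Sol}_w(\Xi;I;\Lambda)$. The problem is completely efficient if $\mathrm{Eff}(\Xi;I;\Lambda)=\Xi$.*

We write $B_r(x)$ for balls, $B_r=B_r(0)$, $\Sigma=\partial B_1$, and $\operatorname{avg}_E$ for the mean value over $E$. If $h^*$ is the decreasing rearrangement of $h$, then
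$$\|h\|_{n,1}=\int_0^\infty h^*(t)\,t^{1/n-1}\,dt$$
is the norm of $L^{n,1}$. A property is *generic* in a Banach space if it holds on a dense $G_\delta$ subset.

## 3. PRELIMINARIES

Set $\mathcal N=\{\eta\in\mathbb R^n:\eta_i\ne0\text{ for all }i\}$ if $p>2$, and $\mathcal N=\mathbb R^n$ if $p=2$. On $\mathcal N$ the matrix
$$A(\eta)=Da(\eta)=(p-1)\operatorname{diag}\left(|\eta_i|^{p-2}\right)$$
is smooth and positive definite. Recall that
$$\left(|s|^{p-2}s-|t|^{p-2}t\right)(s-t)\asymp(|s|+|t|)^{p-2}|s-t|^2.\tag{3.1}$$
Consequently,
$$(a(\zeta)-a(\eta))\cdot(\zeta-\eta)\ge c|\zeta-\eta|^p.\tag{3.2}$$
If $\eta$ stays in a compact set $Q\subset\mathcal N$, the left-hand side of (3.2) is also at least $c_Q|\zeta-\eta|^2$.

Let $\mathcal P$ be the countable family of open coordinate cubes $P$ with rational centre and side whose concentric double satisfies $2P\Subset\Omega$. For $P\in\mathcal P$ and $M\in\mathbb N$, let $\mathcal S(f,P,M)$ be the set of solutions in $2P$ with $\|y\|_{W^{1,p}(2P)}\le M$.

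**Lemma 3.1.** *(i) If $f_j\to f$ in $L^q(\Omega)$ and $y_j\in\mathcal S(f_j,P,M)$, then a subsequence converges in $W^{1,p}(P)$ to some $y\in\mathcal S(f,P,M)$.*

*(ii) The set of admissible states is compact in $W^{1,p}(\Omega)$. In particular, $I(\Xi)$ is compact and $\mathrm{Sol}_w(\Xi;I;\Lambda)=\mathrm{Eff}(\Xi;I;\Lambda)$.*

*Proof.* (i) Pass to a subsequence converging weakly in $W^{1,p}(2P)$ and strongly in $L^p(2P)$. Test the difference of two equations with $\chi(y_j-y_k)$, where $0\le\chi\in C_0^\infty(2P)$. By (3.2),
$$\int\chi|\nabla y_j-\nabla y_k|^p\le C\|y_j-y_k\|_{L^p(2P)}\to0.$$
Thus the gradients converge locally in $L^p$, and the limit is a solution.

(ii) Testing (2.1) with $y-\operatorname{avg}_\Omega y$ bounds $\|\nabla y\|_{L^p}$, and the state constraint then bounds $\|y\|_{W^{1,p}}$. For two admissible pairs,
$$c\|\nabla y-\nabla y'\|_{L^p}^p\le2\alpha\|y-y'\|_{L^p(\partial\Omega)}.$$
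Since the trace operator is compact, every sequence in $\Xi$ has a subsequence along which the states converge strongly and the controls weakly. Conditions (2.1) and (2.2) pass to the limit. ∎

The next lemma is a standard type of partial regularity statement, and we prove it by the blow-up method of [11]; compare [2].

**Lemma 3.2.** *For each compact $Q\subset\mathcal N$ there are $\delta_0,C>0$ with the following property. Let $\eta\in Q$, let $y\in W^{1,p}(B_1)$ satisfy $\operatorname{div}a(\nabla y)=h$, and suppose that*
$$\|h\|_{L^\infty(B_1)}+\|\nabla y-\eta\|_{L^p(B_1)}\le\delta\le\delta_0.$$
*Then $\|\nabla y-\eta\|_{W^{1,2n}(B_{1/4})}\le C\delta$.*

*Proof.* For $p=2$ this is classical, so let $p>2$. Let $Q'\subset\mathcal N$ be a compact neighbourhood of $Q$, and put $H(\zeta)=|\zeta|^2+|\zeta|^p$. By linear theory there is $C_0$ such that $\|\nabla v\|_{C^{0,1/2}(B_{1/2})}\le C_0$ whenever
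$$\eta\in Q',\qquad\operatorname{avg}_{B_1}|\nabla v|^2\le1,\qquad|\operatorname{div}(A(\eta)\nabla v)|\le1.\tag{3.3}$$
Fix $\vartheta<1/4$ with $C_0^2\vartheta\le1/8$.

We claim that the following holds for all small $\varepsilon$. If $\eta\in Q'$, $\operatorname{avg}_{B_1}H(\nabla y-\eta)\le\varepsilon^2$ and $\|h\|_\infty\le\varepsilon$, then there is $\eta'$ with
$$|\eta'-\eta|\le C_0\varepsilon,\qquad\operatorname{avg}_{B_\vartheta}H(\nabla y-\eta')\le\varepsilon^2/4.\tag{3.4}$$

Suppose that this fails for $y_j,h_j$, with $\varepsilon_j\to0$ and $\eta_j\to\eta$. Put
$$v_j=\frac{y_j-\eta_j\cdot x-c_j}{\varepsilon_j},\qquad a_j(\zeta)=\frac{a(\eta_j+\varepsilon_j\zeta)-a(\eta_j)}{\varepsilon_j},\qquad\mu_j=\varepsilon_j^{p-2},$$
where $c_j$ gives $v_j$ mean zero. Then $\operatorname{div}a_j(\nabla v_j)=h_j/\varepsilon_j$ and $\operatorname{avg}_{B_1}(|\nabla v_j|^2+\mu_j|\nabla v_j|^p)\le1$. Moreover,
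$$|a_j(\zeta)|\le C\left(|\zeta|+\mu_j|\zeta|^{p-1}\right),\qquad|a_j(\zeta)-A(\eta)\zeta|\le o(1)\left(1+|\zeta|^2+\mu_j|\zeta|^p\right).$$
The second bound follows from Taylor's formula when $\varepsilon_j|\zeta|$ is small, and from the first bound otherwise. Hence, along a subsequence, $v_j\rightharpoonup v$ in $W^{1,2}(B_1)$, where $v$ satisfies (3.3).

Take $0\le\chi\in C_0^\infty(B_{1/2})$ equal to $1$ on $B_{1/4}$, and test with $\chi w_j$, where $w_j=v_j-v$. As $\nabla v$ is bounded on $B_{1/2}$, both lower bounds in and after (3.2) apply for large $j$. We obtain
$$c\int\chi\left(|\nabla w_j|^2+\mu_j|\nabla w_j|^p\right)\le-\int w_j\left(a_j(\nabla v_j)\cdot\nabla\chi+\chi\frac{h_j}{\varepsilon_j}\right)-\int\chi\,a_j(\nabla v)\cdot\nabla w_j.$$
By Rellich's theorem, $w_j\to0$ in $L^2(B_{1/2})$ and $\mu_j^{1/p}w_j\to0$ in $L^p(B_{1/2})$. So the first integral on the right tends to zero. The second does too, because $a_j(\nabla v)$ converges uniformly on $B_{1/2}$. For $\eta_j'=\eta_j+\varepsilon_j\nabla v(0)$ we therefore get
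$$\limsup_{j\to\infty}\varepsilon_j^{-2}\operatorname{avg}_{B_\vartheta}H(\nabla y_j-\eta_j')\le C_0^2\vartheta\le1/8.$$
This contradiction proves the claim.

Now iterate (3.4) on the balls $B_{\vartheta^k/2}(x)$, $x\in B_{1/2}$, with $\varepsilon=2^{-k}C\delta$. After rescaling, the source is bounded by $\vartheta^k\delta\le\varepsilon$, and the successive slopes stay in $Q'$ if $\delta_0$ is small. Campanato's criterion gives $\|\nabla y-\eta\|_{C^{0,\nu}(B_{1/2})}\le C\delta$ for some $\nu>0$. The equation is thus uniformly elliptic in $B_{1/2}$. Difference quotients yield $y\in W^{2,2}_{loc}(B_{1/2})$ and $A(\nabla y):D^2y=h$. The interior $W^{2,2n}$ regularity theory for equations with continuous coefficients [13, Chapter 9] completes the proof. ∎

Let $\mathcal W$ be the space of functions on $B_1$ whose derivatives up to order two belong to $L^{n,1}$. By Stein's theorem [20], $\mathcal W\hookrightarrow C^1(\overline B_1)$. Let $L_\eta(h,w_0)$ denote the solution of
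$$A(\eta):D^2w=h\ \text{ in }B_1,\qquad w=w_0\ \text{ on }\Sigma.$$
Interpolating the global $W^{2,s}$ estimates, $1<s<\infty$ (see [13, Chapter 9] and [4, Chapter 4]), we get
$$\|L_\eta(h,w_0)\|_{\mathcal W}\le C\left(\|h\|_{n,1}+\|w_0\|_{\mathcal W}\right),\tag{3.5}$$
uniformly for $\eta$ in compact subsets of $\mathcal N$.

**Lemma 3.3.** *Let $Q\subset\mathcal N$ be compact and $\eta\in Q$. Let $\varepsilon=\|h\|_{n,1}+\|w_0\|_{\mathcal W}$ be small enough, depending on $Q$. Then the solution $y\in W^{1,p}(B_1)$ of $\operatorname{div}a(\nabla y)=h$ with $y=\eta\cdot x+w_0$ on $\Sigma$ satisfies*
$$\|y-\eta\cdot x-L_\eta(h,w_0)\|_{\mathcal W}\le C_Q\,\varepsilon^2.$$

*Proof.* Put $R(w)=(A(\eta)-A(\eta+\nabla w)):D^2w$. Near the origin of $\mathcal W$,
$$\|R(w)-R(w')\|_{n,1}\le C\left(\|w\|_{\mathcal W}+\|w'\|_{\mathcal W}\right)\|w-w'\|_{\mathcal W}.$$
By (3.5), the map $w\mapsto L_\eta(h+R(w),w_0)$ is a contraction of a ball of radius $C\varepsilon$. Its fixed point $w$ lies within $C\varepsilon^2$ of $L_\eta(h,w_0)$. The function $\eta\cdot x+w$ solves the Dirichlet problem, so it equals $y$ by (3.2). ∎

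## 4. THE MAIN ASSUMPTIONS

The source is taken from a space $X$ subject to the following hypotheses:

(A1) $X$ is a rearrangement-invariant Banach function space on $\Omega$ (see [4]), continuously embedded in $L^q(\Omega)$;

(A2) $C_0^\infty(\Omega)$ is dense in $X$;

(A3) $X\not\subset L^{n,1}(\Omega)$.

**Example 4.1.** *All three hypotheses hold for $L^r(\Omega)$ with $q\le r\le n$, and for $L^{n,s}(\Omega)$ with $1<s\le n$. Since $q\le2\le n$, the space $L^q(\Omega)$ used in [17] is always included.*

We first deal with the degeneracy of the equation. For the homogeneous equation, Hölder continuity of the gradient in all dimensions was recently obtained in [15]. We need only the Lipschitz theorem of Bousquet, Brasco, Leone & Verde [7, Theorem 1.1]: *if $p\ge2$ and $f\in W^{1,s}_{loc}$ for some $s>n/2$, then every solution of* (1.1) *is locally Lipschitz.*

**Lemma 4.2.** *Assume (A1)–(A2). For a generic $f\in X$, every solution $y$ in every open subset of $\Omega$ satisfies $\nabla y\in\mathcal N$ almost everywhere.*

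*Proof.* We may assume $p>2$. Fix $P$, $M$ and $\kappa>0$. Let $\mathcal F$ be the set of $f\in X$ for which some $y\in\mathcal S(f,P,M)$ has $\partial_1y=0$ on a subset of $P$ of measure at least $\kappa$. By Lemma 3.1, $\mathcal F$ is closed. The other partial derivatives are treated in the same way, so by Baire's theorem it suffices to show that $\mathcal F$ has empty interior.

Take $f_0\in C_0^\infty(\Omega)$ and $0<\varepsilon\le1$, and put
$$f=f_0+\varepsilon\cos kx_1,\qquad G=\varepsilon k^{-1}\sin kx_1.$$
We show that $f\notin\mathcal F$ for large $k\in\mathbb N$. Let $y\in\mathcal S(f,P,M)$ and $\sigma=a(\nabla y)$. Choose $\chi\in C_0^\infty(2P)$ with $0\le\chi\le1$ and $\chi=1$ on $P$. The constants below do not depend on $k$ or $y$.

Let $D_t$ be a difference quotient in a coordinate direction $e$, and put $b_i=(|\partial_iy|+|\partial_iy(\cdot+te)|)^{p-2}$. Test the differenced equation with $\chi^2D_ty$. By (3.1) and $\|\nabla f\|_\infty\le Ck$,
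$$\sum_i\int\chi^2b_i\,|D_t\partial_iy|^2\le Ck.$$
We have $|D_t\sigma_i|\le Cb_i|D_t\partial_iy|$ and $\int_{\operatorname{supp}\chi}b_i\le C$. Also, $b_i$ is locally bounded by [7]. Since the same argument applies to any cutoff,
$$\sigma\in W^{1,2}_{loc}(2P),\qquad\int\chi|\nabla\sigma|\le Ck^{1/2}.\tag{4.1}$$

Next we check that
$$\partial_1\sigma_i\,\partial_i\sigma_1\ge0\quad\text{a.e.}\tag{4.2}$$
The product vanishes a.e. on $\{\sigma_1\sigma_i=0\}$. At almost every other point $x_0$, the functions $\sigma_1$ and $\sigma_i$ are differentiable in the $L^1$ sense [12, Chapter 6]. The inverse $\psi$ of $t\mapsto|t|^{p-2}t$ is differentiable at each $s_0\ne0$, and $|\psi(s)-\psi(s_0)|\le C(s_0)|s-s_0|$ for all $s$. Hence $\partial_1y$ and $\partial_iy$ are $L^1$-differentiable at $x_0$ as well. Blowing up the distributional identity $\partial_i(\partial_1y)=\partial_1(\partial_iy)$ at $x_0$ shows that the two mixed derivatives have a common value $b$. The product in (4.2) then equals $(p-1)^2|\partial_1y\,\partial_iy|^{p-2}b^2\ge0$.

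Put $w=\sigma_1-G$. Differentiating the equation in $x_1$ gives
$$\partial_1(\partial_1w)+\sum_{i\ge2}\partial_i(\partial_1\sigma_i)=\partial_1f_0.$$
Test with $\chi^2T(w)$, where $T$ is the truncation at the levels $\pm2/k$. Since $\partial_iw=\partial_i\sigma_1$ for $i\ge2$, relations (4.1) and (4.2) yield
$$\int_{\{|w|<2/k\}}\chi^2|\partial_1w|^2\le\frac Ck\left(1+\int\chi|\nabla\sigma|\right)\le Ck^{-1/2}.$$
Almost everywhere on $E=\{x\in P:\partial_1y=0\}$ we have $|w|\le1/k$ and $\partial_1w=-\varepsilon\cos kx_1$. Therefore
$$\varepsilon^2\int_E\cos^2kx_1\,dx\le Ck^{-1/2}.$$
If $|E|\ge\kappa$, the integral is bounded below by a positive constant depending only on $P$ and $\kappa$. This is impossible for large $k$. ∎

## 5. TRANSFER THEOREM

For $\eta\in\mathcal N$, let $\Gamma_\eta$ be the standard fundamental solution of $A(\eta):D^2$. With $A=A(\eta)$,
$$\nabla\Gamma_\eta(x)=\frac{A^{-1}x}{|\Sigma|\sqrt{\det A}\,(x\cdot A^{-1}x)^{n/2}}.$$
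To each $\theta\in C(\Sigma)$ we attach the smooth vector field
$$W_\theta(\eta)=-\int_\Sigma\nabla\Gamma_\eta(e)\,\theta(e)\,d\mathcal H^{n-1}(e),\qquad\eta\in\mathcal N.$$
Observe that
$$A(\eta')=tA(\eta)\quad\Longrightarrow\quad W_\theta(\eta')=t^{-1}W_\theta(\eta).\tag{5.1}$$

**Definition 5.1.** *A transfer map is a finite composition of flow maps of the fields $W_\theta$ in $\mathcal N$, taken on its natural open domain.*

A transfer map is a diffeomorphism onto its image, and its inverse is again a transfer map. The next lemma explains how the fields $W_\theta$ arise. By a *$\tau$-profile* we mean a bounded nonincreasing function $\rho:(0,\infty)\to[0,\infty)$ that vanishes on $[\tau,\infty)$ and has integral $1$.

**Lemma 5.2.** *Let $Q\subset\mathcal N$ be compact and $\theta\in C(\Sigma)$. There are $C_1>0$ and $\tau_0\in(0,1/4]$ with the following property. For each $\tau\in(0,\tau_0]$ and each $\tau$-profile $\rho$ there is $r_0>0$ such that, if $\eta\in Q$ and $y\in W^{1,p}(B_2)$ satisfy*
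$$\operatorname{div}a(\nabla y)=h+\tau g,\qquad g(x)=\rho(|x|)\,\theta(x/|x|),$$
$$\|h\|_{L^\infty(B_2)}+\|\nabla y-\eta\|_{L^p(B_2)}\le\tau^2,$$
*then $|\nabla y-\eta-\tau W_\theta(\eta)|\le C_1\tau^2$ in $B_{r_0}$.*

*Proof.* The constants $C$ below do not depend on $\tau$ or $\rho$. Apply Lemma 3.2 in the balls $B_{1/2}(x)$, $x\in\Sigma$, where $g=0$. It bounds $\nabla y-\eta$ by $C\tau^2$ in $W^{1,2n}$ of a fixed annulus around $\Sigma$. After subtracting a constant from $y$ and using a cutoff, we find $w_0$ with $\|w_0\|_{\mathcal W}\le C\tau^2$ and $y=\eta\cdot x+w_0$ on $\Sigma$.

Since $\rho$ is nonincreasing, $\|g\|_{n,1}\le C\int_0^\infty\rho=C$. Lemma 3.3 and (3.5) therefore give
$$\|y-\eta\cdot x-\tau L_\eta(g,0)\|_{C^1(\overline B_1)}\le C\tau^2.$$
The function $L_\eta(g,0)-\Gamma_\eta*g$ solves the homogeneous linear equation, and its boundary values are bounded by $C\|g\|_{L^1}\le C\tau^{n-1}\le C\tau$. So its gradient is bounded by $C\tau$ in $B_{1/2}$.

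Finally, $\nabla\Gamma_\eta$ is odd and homogeneous of degree $1-n$, so polar coordinates give $(\nabla\Gamma_\eta*g)(0)=W_\theta(\eta)$. As $g$ is bounded, the functions $\nabla\Gamma_\eta*g$, $\eta\in Q$, are equicontinuous. It remains to choose $r_0\le1/2$ so that their oscillation on $B_{r_0}$ is at most $\tau$. ∎

A Borel map $S:P\to P$ is *nonsingular* if preimages of null sets are null. For such a map, $|S^{-1}(E)|\to0$ as $|E|\to0$.

**Definition 5.3.** *Let $Q\subset\mathcal N$ be compact, let $\Phi:Q\to\mathbb R^n$ be continuous, and let $\gamma>0$. The source $f$ realizes $\Phi$ on $Q$ with accuracy $\gamma$ if, for all $P\in\mathcal P$, $M\in\mathbb N$ and $\kappa>0$, there is a nonsingular $S:P\to P$ such that*
$$\left|\left\{x\in P:\ \nabla y(x)\in Q,\ |\nabla y(Sx)-\Phi(\nabla y(x))|\ge\gamma\right\}\right|<\kappa\quad\forall\,y\in\mathcal S(f,P,M).\tag{5.2}$$

The essential point is that $S$ does not depend on the solution.

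**Lemma 5.4.** *Assume (A1)–(A3). For each compact $Q\subset\mathcal N$ and each $\theta\in C(\Sigma)$ there are $C_2,\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$, a generic $f\in X$ realizes $\Psi=\mathrm{id}+\tau W_\theta$ on $Q$ with accuracy $C_2\tau^2$.*

*Proof.* Let $Q'\subset\mathcal N$ be a closed $d$-neighbourhood of $Q$, and take $C_1,\tau_0$ from Lemma 5.2 for $Q'$. Decrease $\tau_0$ so that $\tau_0^2\le d$ and $|D\Psi|\le2$ on $Q'$. Put $C_2=C_1+3$ and $\gamma=C_2\tau^2$. Fix $P,M,\kappa$, and let $\mathcal O$ be the set of $f\in X$ for which (5.2), with $\Phi=\Psi$, holds for some $S$. It suffices to prove that $\mathcal O$ is open and dense.

*Openness.* Let $f\in\mathcal O$, with the map $S$. Suppose that $f_j\to f$ and that $y_j\in\mathcal S(f_j,P,M)$ violates (5.2) for this $S$. By Lemma 3.1 we may assume that $\nabla y_j\to\nabla y$ a.e. in $P$, where $y\in\mathcal S(f,P,M)$. Then also $\nabla y_j\circ S\to\nabla y\circ S$ a.e. The condition inside the braces in (5.2) is closed, so $y$ violates (5.2), a contradiction.

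*Density.* Let $f_0\in C_0^\infty(\Omega)$. Divide $P$ into $N^n$ equal cubes $P_j$, with centres $x_j$ and side $4r$. Put
$$\eta_j=\operatorname{avg}_{P_j}\nabla y,\qquad\mathcal E(y)=\sum_j\int_{P_j}|\nabla y-\eta_j|^p\,dx.$$
Call a point $x\in P_j$ *good* for $y$ if
$$|\nabla y(x)-\eta_j|\le\tau^2\quad\text{and}\quad\int_{P_j}|\nabla y-\eta_j|^p\le r^n(\tau^2/2)^p.$$
By Chebyshev's inequality there is $\kappa'>0$, independent of $N$, such that $\mathcal E(y)<\kappa'$ forces the other points to have measure less than $\kappa$.

The gradients of the elements of $\mathcal S(f_0,P,M)$ form a compact subset of $L^p(P;\mathbb R^n)$. We can therefore fix $N$ so large that $\mathcal E<\kappa'$ on $\mathcal S(f_0,P,M)$ and $r\|f_0\|_\infty\le\tau^2/2$. By Lemma 3.1, the inequality $\mathcal E<\kappa'$ persists on $\mathcal S(f,P,M)$ for all $f$ in some neighbourhood $U$ of $f_0$.

By (A3) there is $h\in X\setminus L^{n,1}$. The nonincreasing function $\rho_0(s)=h^*(|B_1|r^ns^n)$ has $\int_0^\tau\rho_0=\infty$. For $k\in\mathbb N$ define the $\tau$-profile
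$$\rho=m_k^{-1}\min(\rho_0,k)\,\mathbf 1_{(0,\tau)},\qquad m_k=\int_0^\tau\min(\rho_0,k)\,ds.$$
With $g$ as in Lemma 5.2, put
$$f=f_0+\sum_j\frac\tau r\,g\!\left(\frac{x-x_j}r\right).$$
The rearrangement of $\rho(|x-x_j|/r)$ is at most $h^*/m_k$. Hence
$$\|f-f_0\|_X\le N^n\tau r^{-1}\|\theta\|_\infty\|h\|_X/m_k\to0\quad\text{as }k\to\infty.$$
Fix $k$ so large that $f\in U$, and take $r_0$ from Lemma 5.2. Let $S$ act on each $P_j$ as a homothety with image in $B_{rr_0}(x_j)$. This map is nonsingular.

Let $y\in\mathcal S(f,P,M)$, and let $x\in P_j$ be good with $\nabla y(x)\in Q$. Then $\eta_j\in Q'$, and Lemma 5.2 applies to $r^{-1}y(x_j+r\,\cdot)$. Thus, for almost every such $x$,
$$|\nabla y(Sx)-\Psi(\nabla y(x))|\le C_1\tau^2+2|\eta_j-\nabla y(x)|<\gamma.$$
So $f\in\mathcal O$ for all large $k$, and (A2) gives density. ∎

**Theorem 5.5.** *Assume (A1)–(A3). There is a dense $G_\delta$ set $\mathcal G\subset X$ such that every $f\in\mathcal G$ has the following properties.*

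*(i) Every solution in an open subset of $\Omega$ satisfies $\nabla y\in\mathcal N$ a.e.*

*(ii) For each transfer map $\Phi$ and each $P\in\mathcal P$ there are nonsingular maps $S_k:P\to P$ such that, for every solution $y$ in $2P$,*
$$\nabla y(S_kx)\to\Phi(\nabla y(x))\quad\text{for a.e. }x\in P\text{ with }\nabla y(x)\in\operatorname{dom}\Phi.$$

*Proof.* Let $\Theta$ be a countable dense subset of $C(\Sigma)$. Define $\mathcal G$ as the intersection of the set from Lemma 4.2 with the sets from Lemma 5.4. Here $Q$ runs through a countable compact exhaustion of $\mathcal N$, $\theta\in\Theta$, and $\tau=1/k\le\tau_0(Q,\theta)$. Fix $f\in\mathcal G$.

We first note a composition rule. Suppose that $f$ realizes $\Phi_i$ on $Q_i$ with accuracy $\gamma_i$, for $i=1,2$. Suppose also that $Q_2$ contains the closed ball of radius $\gamma_1$ about each point of $\Phi_1(Q_1)$, and that $\Phi_2$ is $\ell$-Lipschitz on these balls. Then $f$ realizes $\Phi_2\circ\Phi_1$ on $Q_1$ with accuracy $\gamma_2+\ell\gamma_1$. Indeed, choose $S'$ for $\Phi_1$ with exceptional measure less than $\kappa/2$. Then choose $S''$ for $\Phi_2$ with exceptional sets so small that their preimages under $S'$ have measure less than $\kappa/2$. The map $S''\circ S'$ has the required property.

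Now let $\Phi^t$ be the flow of $W_\theta$, where $\theta\in C(\Sigma)$, and let $Q\subset\operatorname{dom}\Phi^1$ be compact. Let $K\subset\mathcal N$ be a closed $d$-neighbourhood of $\bigcup_{0\le t\le1}\Phi^t(Q)$. There is $L$ such that $|D\Phi^\tau|\le1+L\tau$ on $K$ for small $\tau>0$. Take $\varepsilon>0$ with $2\varepsilon e^L\le d$, and $\theta'\in\Theta$ with $|W_\theta-W_{\theta'}|\le\varepsilon$ on $K$. Then
$$|\Phi^\tau-\mathrm{id}-\tau W_{\theta'}|\le\varepsilon\tau+C\tau^2\quad\text{on }K.$$
So, for $\tau=1/k$ small enough, $f$ realizes $\Phi^\tau$ on $K$ with accuracy $2\varepsilon\tau$. By the composition rule and induction on $j\le k$, it realizes $\Phi^{j\tau}$ on $Q$ with accuracy
$$2\varepsilon j\tau(1+L\tau)^{j-1}\le2\varepsilon e^L.$$
Since $\varepsilon$ is arbitrarily small, $\Phi^1$ is realized on $Q$ with every accuracy. We have $W_{t\theta}=tW_\theta$, so this covers all flow maps. By the composition rule again, every transfer map is realized with every accuracy on each compact subset of its domain.

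Finally, exhaust $\operatorname{dom}\Phi$ by increasing compact sets $Q_k$. Choose $S_k$ as in (5.2) for $Q=Q_k$, $\gamma=1/k$, $M=k$ and $\kappa=2^{-k}$. Each solution in $2P$ belongs to $\mathcal S(f,P,k)$ for large $k$, so the Borel–Cantelli lemma gives (ii). ∎

## 6. GRADIENTS OF DISTINCT SOLUTIONS

To use Theorem 5.5, we need to know where transfer maps can send a finite set of points.

**Lemma 6.1.** *Let $\eta^1,\dots,\eta^m\in\mathcal N$, $m\ge1$, and suppose that no two of the matrices $A(\eta^k)$ are proportional. Then $\theta\mapsto(W_\theta(\eta^k))_{k=1}^m$ maps $C(\Sigma)$ onto $(\mathbb R^n)^m$.*

*Proof.* Otherwise there are vectors $c_k$, not all zero, with $\sum_kc_k\cdot\nabla\Gamma_{\eta^k}=0$ on $\Sigma$. By homogeneity this holds in the sense of distributions on $\mathbb R^n$. Put $R_k(\zeta)=\zeta\cdot A(\eta^k)\zeta$. Applying the operator $\prod_lR_l(\partial)$, we obtain the polynomial identity
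$$\sum_k(c_k\cdot\zeta)\prod_{l\ne k}R_l(\zeta)=0.$$
The forms $R_k$ are positive definite in $n\ge2$ variables, hence irreducible over $\mathbb R$, and no two are proportional. So $R_k$ divides $c_k\cdot\zeta$, which forces $c_k=0$ for every $k$. ∎

**Lemma 6.2.** *Let $p>2$, and let $O_1,\dots,O_m$ be open orthants, not necessarily different. Let $\mathcal C$ be the set of tuples in $O_1\times\dots\times O_m$ with pairwise distinct entries. Any element of $\mathcal C$ is sent to any other by some transfer map acting on all entries.*

*Proof.* Transfer maps are injective and preserve orthants, so they partition $\mathcal C$ into orbits. The set $\mathcal C$ is connected, because it is a convex open set with finitely many subspaces of codimension $n\ge2$ removed. Hence it suffices to show that each orbit is open. Since transfer maps are local diffeomorphisms, it is enough to find one interior point in each orbit.

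A tuple satisfying the hypothesis of Lemma 6.1 is interior to its orbit. To see this, compose the flows of $nm$ fields whose values at the tuple form a basis, and use the inverse function theorem.

It remains to find such a tuple in each orbit. Non-proportionality is an open condition. So we need only show that a pair $\eta\ne\eta'$ with proportional matrices loses this property under an arbitrarily short flow; the pairs can then be treated in turn.

Proportionality means that $|\eta_l'|=t|\eta_l|$ for all $l$ and some $t>0$. By (5.1), $W_\theta(\eta')=t^{2-p}W_\theta(\eta)$. There is an index $i$ with $\eta_i'\ne t^{2-p}\eta_i$, since otherwise $t=t^{2-p}$, so that $t=1$ and $\eta'=\eta$. By Lemma 6.1 with $m=1$, we can choose $\theta$ with $W_\theta(\eta)=e_i$. Along this flow, the initial derivative of $\log|\eta_l'/\eta_l|$ is $0$ for $l\ne i$, while for $l=i$ it is
$$t^{2-p}/\eta_i'-1/\eta_i\ne0.$$
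Hence the ratios $|\eta_l'/\eta_l|$ immediately cease to be equal. ∎

**Theorem 6.3.** *Assume (A1)–(A3), and let $p>2$ and $f\in\mathcal G$. Let $y_1,\dots,y_m$ be solutions in an open set $\omega\subset\Omega$ whose gradients are pairwise distinct on a common set of positive measure. Then the essential range of*
$$x\mapsto\big(|\partial_iy_k(x)|\big)_{1\le i\le n,\ 1\le k\le m}$$
*on $\omega$ is the whole of $[0,\infty)^{nm}$.*

*Proof.* Put $Y=(\nabla y_1,\dots,\nabla y_m)$. By Theorem 5.5(i), there are $P\in\mathcal P$ with $2P\subset\omega$ and a set $\mathcal C$ as in Lemma 6.2 that meets the essential range of $Y|_P$. Let $V\subset\mathcal C$ be open and nonempty. By Lemma 6.2, some transfer map sends $Y(x)$ into $V$ for all $x$ in a subset of $P$ of positive measure. By Theorem 5.5(ii), for some $k$ we have $Y(S_kx)\in V$ on a set of positive measure. Since $S_k$ is nonsingular, $|\{Y\in V\}|>0$.

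The essential range of $Y$ thus contains $\overline{\mathcal C}=\overline O_1\times\dots\times\overline O_m$. Taking moduli gives the assertion. ∎

In particular, for such $p$ and $f$, the difference of two solutions is Lipschitz in a ball only if it is constant there. For $p=2$, by contrast, this difference is harmonic.

For scalarization we must also compare a solution with averages of other solutions. The next lemma includes $p=2$.

**Lemma 6.4.** *Let $\eta\ne\eta'$ be points of $\mathcal N$. There are a neighbourhood $U$ of $\eta'$, a number $c>0$, and transfer maps $\Phi_k$ defined on $U\cup\{\eta\}$ such that $\Phi_k(\eta)\to0$ and $|\Phi_k|\ge c$ on $U$.*

*Proof.* For $p=2$ the fields $W_\theta$ are constant, and by Lemma 6.1 all translations are transfer maps. Translation by $-\eta$ suffices.

Let $p>2$. Choose $\theta$ with $W_\theta(\eta)=-\eta$, and let $\Phi^t$ be the corresponding flow. By (5.1), $W_\theta(s\eta)=-s^{2-p}\eta$ for $s>0$. Hence
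$$\Phi^t(s\eta)=\left(s^{p-1}-(p-1)t\right)^{1/(p-1)}\eta\to0\quad\text{as }t\uparrow t_s:=\frac{s^{p-1}}{p-1}.$$
Choose a neighbourhood $U_1$ of $\eta'$ and $t_0,c>0$ such that $\Phi^t$ is defined on $U_1$ and $|\Phi^t|\ge c$ there, for $0\le t\le t_0$. Fix $s>0$ with $t_s\le t_0$ and $s\eta\ne\eta'$. Lemma 6.2 gives a transfer map $\Phi_0$ with $\Phi_0(\eta)=s\eta$ and $\Phi_0(\eta')=\eta'$. Take $U=\Phi_0^{-1}(U_1)$ and $\Phi_k=\Phi^{t_k}\circ\Phi_0$, where $t_k\uparrow t_s$. ∎

**Theorem 6.5.** *Assume (A1)–(A3), and let $p\ge2$ and $f\in\mathcal G$. Let $y$ be a solution in an open set $\omega\subset\Omega$, and let $\pi$ be a Borel probability measure on the set of solutions in $\omega$, viewed as a subset of $W^{1,p}(\omega)$. Suppose that, for some constant $C$,*
$$\int|\nabla z(x)|\,d\pi(z)\le C|\nabla y(x)|\quad\text{for a.e. }x\in\omega.\tag{6.1}$$
*Then $\nabla z=\nabla y$ for $\pi$-almost every $z$. In particular, if $z$ is a solution in $\omega$ with $|\nabla z|\le C|\nabla y|$ a.e., then $\nabla z=\nabla y$.*

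*Proof.* Define $\nabla z(x)$ as the limit of the averages over $B_{1/k}(x)$, and as $0$ if there is no limit. It is then jointly measurable in $(z,x)$. Let $\mu_x$ be the image of $\pi$ under $z\mapsto\nabla z(x)$.

Fix a transfer map $\Phi$ and a cube $P\in\mathcal P$ with $2P\subset\omega$. Take $S_k$ from Theorem 5.5. For a.e. $x\in P$, inequality (6.1) holds at all the points $S_kx$. Fubini's theorem and Fatou's lemma give
$$\int_{\operatorname{dom}\Phi}|\Phi|\,d\mu_x\le C|\Phi(\nabla y(x))|\quad\text{for a.e. }x\text{ with }\nabla y(x)\in\operatorname{dom}\Phi.\tag{6.2}$$
Such cubes cover $\omega$, so (6.2) holds on $\omega$.

The exceptional set can be chosen independently of $\Phi$. Indeed, the set
$$\left\{(\eta,\mu):\ \eta\in\operatorname{dom}\Phi,\ \int_{\operatorname{dom}\Phi}|\Phi|\,d\mu>C|\Phi(\eta)|\right\}$$
is open in the separable metrizable space $\mathbb R^n\times\operatorname{Prob}(\mathbb R^n)$, where the measures carry the weak topology. By Lindelöf's theorem, countably many of these sets have the same union as all of them.

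By Theorem 5.5(i) and Fubini's theorem, almost every $x$ also satisfies $\eta:=\nabla y(x)\in\mathcal N$ and $\mu_x(\mathcal N)=1$. Fix such an $x$, and let $\eta'\in\mathcal N\setminus\{\eta\}$. Lemma 6.4 and (6.2) give
$$c\,\mu_x(U)\le C|\Phi_k(\eta)|\to0.$$
So $\eta'$ has a $\mu_x$-null neighbourhood. Therefore $\mu_x=\delta_{\nabla y(x)}$ for a.e. $x$, and one more application of Fubini's theorem finishes the proof. ∎

## 7. EFFICIENT SOLUTIONS AND THEIR SCALARIZATION

We can now answer the question of the introduction. Note that $\mathcal G$ does not depend on the constraint data.

**Theorem 7.1.** *Let $n\ge2$ and $p\ge2$, assume (A1)–(A3), and let $f$ belong to the dense $G_\delta$ set $\mathcal G\subset X$ of Theorem 5.5. Then the following hold for all constraint data.*

*(i) Admissible pairs with different controls have incomparable objective values, and*
$$\mathrm{Sol}_w(\Xi;I;\Lambda)=\mathrm{Eff}(\Xi;I;\Lambda)=\Xi.$$

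*(ii) For every $(u_0,y_0)\in\Xi$, $\varepsilon>0$ and $C\ge1$ there is $\lambda\in\Lambda^\sharp$ such that*
$$\int_\Omega\lambda\,I(u,y)\,dx>C\int_\Omega\lambda\,I(u_0,y_0)\,dx$$
*whenever $(u,y)\in\Xi$ and $\|\nabla y-\nabla y_0\|_{L^p(\Omega)}\ge\varepsilon$. In particular, $\int_\Omega\lambda I\,dx$ attains its minimum on $\Xi$, and every minimizer satisfies $\|\nabla y-\nabla y_0\|_{L^p(\Omega)}<\varepsilon$.*

*Proof.* (i) Let $(u,y),(u',y')\in\Xi$ satisfy $I(u',y')\le I(u,y)$ a.e. Then $|\nabla y'|\le\sqrt n\,|\nabla y|$, so $\nabla y'=\nabla y$ by Theorem 6.5. Hence $u'=u$, and the objective values coincide. Thus every admissible pair is efficient, and it is $\Lambda_w$-efficient by Lemma 3.1(ii).

(ii) Since $I$ depends only on the state, we write $I(y)$. Let $K$ be the set of admissible states with $\|\nabla y-\nabla y_0\|_{L^p}\ge\varepsilon$. It is compact by Lemma 3.1(ii). If it is empty, take $\lambda=1$. Otherwise consider
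$$\mathcal B=\left\{\int_KI(z)\,d\pi(z):\ \pi\in\operatorname{Prob}(K)\right\}.$$
This is a convex, weakly compact subset of $L^p(\Omega)$. By Theorem 6.5, it does not meet the closed convex set $CI(y_0)-\Lambda$. Strict separation gives $\lambda_0\in L^q(\Omega)$ with
$$\min_{b\in\mathcal B}\int_\Omega\lambda_0b\,dx>\sup_{w\in\Lambda}\int_\Omega\lambda_0\left(CI(y_0)-w\right)dx.$$
The supremum is finite, so $\lambda_0\ge0$. Adding a small positive constant to $\lambda_0$ preserves the strict inequality and produces the required $\lambda\in\Lambda^\sharp$. The minimum on $\Xi$ exists by Lemma 3.1(ii). ∎

**Remark 7.2.** *The generalized $\Lambda_w$-solutions of [17, Definition 7.1] form a set between $\mathrm{Sol}_w(\Xi;I;\Lambda)$ and $\Xi$. For $f\in\mathcal G$ they too are all the admissible pairs.*

**Remark 7.3.** *Theorem 7.1 is not a statement about a small admissible set. Let $f\in L^r(\Omega)$ with $r\ge q$ and $r>n/p$, let $\mathcal D\Subset\Omega$, and let $y_d$ be bounded on $\mathcal D$. Each control with $\|u-v^*\|_{L^q}\le\alpha$ and $\int_{\partial\Omega}u=\int_\Omega f$ determines a solution of* (2.1) *with mean zero. These solutions are uniformly bounded on $\mathcal D$ by the local boundedness theorem [14, Chapter 7]. So for large $\beta$ all such controls are admissible, and for large $\alpha$ they form an infinite-dimensional set. This covers $X=L^n(\Omega)$ for all $n$ and $p$, and $X=L^q(\Omega)$ for $n\le3$.*

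## 8. SHARPNESS AND FINAL REMARKS

Hypothesis (A3) cannot be weakened.

**Theorem 8.1.** *Let $f\in L^{n,1}(\Omega)$, and let $\mathcal D$, $v^*$ and $y_d$ be given, with $y_d$ bounded on $\mathcal D$. For all sufficiently large $\alpha$ and $\beta$, the problem $\langle\Xi,I,\Lambda\rangle$ has an admissible pair that is not efficient.*

*Proof.* Choose $R$ with $\Omega\Subset B_R$, extend $f$ by zero, and put $\mathbf e=(1,\dots,1)\in\mathcal N$. For large $T$, Lemma 3.3 and (3.5) give $Y_T\in\mathcal W$ such that
$$\operatorname{div}a(\nabla Y_T)=RT^{1-p}f(R\,\cdot)\ \text{ in }B_1,\qquad\|\nabla Y_T-\mathbf e\|_\infty\le CT^{1-p}.$$
Then $y_T(x)=TR\,Y_T(x/R)$ solves (1.1), and $|\nabla y_T-T\mathbf e|\le CT^{2-p}\le C$. The flux $a(\nabla y_T)$ is continuous on $\overline\Omega$ and lies in $W^{1,n}(\Omega)$. So (2.1) holds with the bounded control $u_T=a(\nabla y_T)\cdot\nu$, where $\nu$ is the outer normal.

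We have $I(u_T,y_T)=nT+O(1)$ uniformly on $\Omega$. For a large fixed $T$, therefore, $I(u_T,y_T)<I(u_{2T},y_{2T})$ everywhere. Both pairs are admissible once $\alpha$ and $\beta$ are large. ∎

Theorems 7.1 and 8.1 together give a dichotomy.

**Corollary 8.2.** *Under (A1)–(A2), the following are equivalent:*

*(a) $X\not\subset L^{n,1}(\Omega)$;*

*(b) for some $f\in X$, the problem is completely efficient for all constraint data;*

*(c) for a generic $f\in X$, the problem is completely efficient for all constraint data.*

*In the scale $L^r(\Omega)$, $q\le r<\infty$, these statements hold exactly when $r\le n$.*

**Remark 8.3.** *The particular objective is not responsible for complete efficiency. Let $f\in\mathcal G$, and let $N(\eta)$ be any continuous function of $|\eta_1|,\dots,|\eta_n|$. If two solutions in $\Omega$ satisfy $N(\nabla z)\le N(\nabla y)$ a.e., then equality holds a.e. For $p>2$ this follows from Theorem 6.3. For $p=2$, Theorem 5.5 gives $N(\nabla z(x)+v)\le N(\nabla y(x)+v)$ for a.e. $x$ and all rational $v\in\mathbb R^n$, hence for all $v$. The choice $v=-\nabla y(x)-\nabla z(x)$ yields the reverse inequality.*

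Three limitations should be stated. The set $\mathcal G$ is obtained by category, and we give no explicit element of it. The range $1<p<2$ is not treated. Finally, for $f\in L^{n,1}$ we show that inefficient pairs can occur, but we do not describe the efficient set.
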